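# A Short Proof of Convergence for Multiplicative Updates in Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative updates of Sha, Saul, and Lee minimize a convex quadratic function over the nonnegative orthant. We give a short, elementary proof that the objective decreases monotonically to its minimum value. One algebraic identity gives the decrease. Optimality follows because a limit of tangent planes has nonnegative slope. The proof needs no auxiliary function, no analysis of fixed points, and no general convergence theorem. It allows singular matrices and unbounded level sets, and it does not assume that the iterates converge.

## 1 Introduction

Nonnegative parameters are common in machine learning, from the dual coefficients of a support vector machine to the factors of a data matrix. A convenient way to fit them is to multiply each one repeatedly by a positive number, which is less than one when the partial derivative of the objective is positive and greater than one when it is negative. The constraints then hold automatically.

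Such rules are usually analyzed with an auxiliary function, an upper bound on the objective that the update minimizes [6]. This shows that the objective decreases, but it does not identify the limit. Identifying the limit is a recognized difficulty [7]. A parameter near zero moves slowly whatever its derivative, so small steps do not certify optimality.

Sha, Saul, and Lee introduced multiplicative updates for nonnegative quadratic programming in [11]. The main theorem of their subsequent paper [12, Theorem 1] states that these updates drive the objective monotonically to its global minimum. Their argument constructs a logarithmic auxiliary function and then examines the point to which the iterates converge, without proving that there is such a point.

In this paper we prove the theorem directly. We compute the decrease in the objective exactly, and we take a limit of gradients where [12] takes a limit of iterates. Section 2 states the result, and Section 3 discusses its use for classifiers and its relation to earlier proofs. Appendix A contains the whole proof of the theorem. Appendix B treats a degenerate case mentioned in a footnote of [12].

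## 2 Nonnegative Quadratic Programming

The problem is to minimize

$$F(\mathbf v)=\tfrac12\mathbf v^{\mathrm T}\mathbf A\mathbf v+\mathbf b^{\mathrm T}\mathbf v \tag{1}$$

over vectors $\mathbf v\ge 0$ in $\mathbb R^N$, where $\mathbf A$ is symmetric and positive semidefinite. As in [12], we take $F$ to be bounded below on this set. This is necessary for a minimum to exist, and it does not follow from semidefiniteness alone. Write $F^*=\inf_{\mathbf v\ge0}F(\mathbf v)$. A quadratic function bounded below on a nonempty polyhedron attains its infimum there [3], although our convergence proofs do not use this fact.

### 2.1 Multiplicative Updates

Write $\mathbf A=\mathbf A^+-\mathbf A^-$, where $\mathbf A^+$ and $\mathbf A^-$ are symmetric with nonnegative entries. The standard choice is $A^\pm_{ij}=\max(\pm A_{ij},0)$, but we allow any such splitting. Put

$$a_i=(\mathbf A^+\mathbf v)_i,\qquad c_i=(\mathbf A^-\mathbf v)_i. \tag{2}$$

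The updates of [11, 12] change all coordinates simultaneously:

$$v_i\longleftarrow v_iz_i,\qquad z_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}. \tag{3}$$

By the quadratic formula,

$$a_iz_i^2+b_iz_i=c_i. \tag{4}$$

Call a vector *positive* if all its entries are positive. Following [12, footnote 4], we first suppose that $a_i,c_i>0$ whenever $\mathbf v$ is positive. Equivalently, neither $\mathbf A^+$ nor $\mathbf A^-$ has a zero row. Then $z_i>0$, so positive vectors stay positive.

The idea of the proof is as follows. The tangent plane to $F$ at $\mathbf v$, with slope $\mathbf g=\nabla F(\mathbf v)$, lies below $F$. If $\mathbf g^{\mathrm T}\mathbf v=0$ and $\mathbf g\ge0$, this plane certifies that $F(\mathbf v)=F^*$. Since the objective decreases, it is enough to obtain these two conditions in the limit along one subsequence. The first holds because the steps become small. For the second, consider the coordinates in which the limiting slope is negative. A weighted sum of them would have to approach zero, yet it would increase whenever it was small. Vanishing steps make this impossible.

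Appendix A carries out this argument and proves the following.

**Theorem 1.** *Let $\mathbf A$ be symmetric and positive semidefinite, let $F$ be bounded below on the nonnegative orthant, and suppose that $\mathbf A^+$ and $\mathbf A^-$ have no zero rows. From any positive initial vector, the updates (3) decrease $F$ monotonically to $F^*$. The decrease is strict at each update that changes $\mathbf v$.*

### 2.2 Zero Rows

Under the standard splitting, $\mathbf A^-$ has a zero row whenever a row of $\mathbf A$ has no negative entry. One remedy suggested in [12] is to add a positive constant to every entry of $\mathbf A^+$ and $\mathbf A^-$, and Theorem 1 covers the resulting updates. One can also keep the original splitting. Some factors $z_i$ may then vanish, and a coordinate that reaches zero is understood to stay there. Appendix B reduces this case to the previous one.

**Theorem 2.** *The objective still decreases monotonically to $F^*$ if, in Theorem 1, the matrix $\mathbf A^-$ is allowed to have zero rows.*

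A zero row of $\mathbf A^+$ makes (3) undefined. The two theorems therefore cover every splitting for which the updates make sense.

## 3 Large Margin Classifiers

The application in [12] shows why singular matrices must be included. We recall it briefly and then compare our proof with earlier ones.

### 3.1 Costs and Constraints

Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ be feature vectors with labels $y_i=\pm1$. Suppose that some $\mathbf w_0$ satisfies $y_i\langle\mathbf w_0,\boldsymbol\phi_i\rangle\ge1$ for all $i$. The maximum margin hyperplane through the origin is found by minimizing

$$L(\boldsymbol\alpha)=\tfrac12\|\mathbf w(\boldsymbol\alpha)\|^2-\sum_i\alpha_i,\qquad \mathbf w(\boldsymbol\alpha)=\sum_i\alpha_iy_i\boldsymbol\phi_i,$$

over $\boldsymbol\alpha\ge0$. This is (1) with $A_{ij}=y_iy_j\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle$ and $b_i=-1$. The matrix is singular whenever the feature vectors are linearly dependent.

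Separability gives $A_{ii}>0$. It also gives $\sum_i\alpha_i\le\langle\mathbf w_0,\mathbf w(\boldsymbol\alpha)\rangle$, and hence $L\ge-\frac12\|\mathbf w_0\|^2$. Thus Theorem 2 applies. If $\boldsymbol\alpha^*$ is a minimizer, first-order optimality yields

$$\tfrac12\|\mathbf w(\boldsymbol\alpha)-\mathbf w(\boldsymbol\alpha^*)\|^2\le L(\boldsymbol\alpha)-L(\boldsymbol\alpha^*).$$

So the weight vector converges to that of the maximum margin classifier, even when the optimal coefficients are not unique.

### 3.2 Comparison to Other Approaches

**Monotonicity.** The proof in [12] builds an auxiliary function from a matrix inequality and a logarithmic inequality, and then minimizes it. Lange and Zhou [5] obtain the same majorization more quickly, using the arithmetic-geometric mean inequality in place of the matrix inequality. Our identity (5) replaces both the construction and the minimization, and its diagonal terms bound the step length at no further cost. The symmetrization that produces the squares $(z_i-z_j)^2$ in (5) comes from [6, 12].

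**Optimality.** Appendix A.2 of [12] shows that a limit of the whole sequence of iterates satisfies the Kuhn–Tucker conditions. It infers the existence of this limit from the auxiliary function, which by itself ensures only that the objective values converge. We borrow the key observation of that argument, that a coordinate with negative derivative moves away from zero. Applying it to one weighted sum of coordinates removes the need for the iterates to converge, or even to be bounded. The later analysis by Sha, Lin, Saul, and Lee [10] keeps the auxiliary function, takes $\mathbf A$ to be positive definite, and draws on Zangwill's convergence theory [13]. (This account of [10] is from memory, and nothing below depends on it.)

**Related methods.** Eggermont [2] analyzes other multiplicative algorithms for convex objectives with compact level sets. Chen and So [1] prove that bounded iterates of the entropic Bregman gradient method converge, using a scaled Kurdyka–Łojasiewicz inequality. Our estimates (6) and (8) play the roles of the sufficient decrease and relative error conditions in such arguments, but we need no Łojasiewicz inequality.

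Working with gradients when minimizers are not unique is familiar from coordinate descent [8] and affine scaling [4]. Two further ingredients are standard: viewing a multiplicative update as a scaled gradient step [6], and bounding a gradient by a gap in function values [9], as we do in (11).

## 4 Conclusion

The convergence theorem of Sha, Saul, and Lee follows from a descent identity and a tangent plane argument. Beyond monotonicity, that argument uses three properties of the updates: their steps are square summable, each coordinate moves against its partial derivative, and the scaling factor in (8) grows at most linearly with $\mathbf v$. Like the original theorem, our result concerns objective values. We have not addressed rates, convergence of the iterates for singular $\mathbf A$, or the variants in [12] with sum and box constraints.

## A Proof of Theorem 1

### A.1 Monotonic Convergence

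Let $\mathbf v$ be positive and let $v_i'=v_iz_i$ be its update. By (4), $b_i=c_i/z_i-a_iz_i$. Multiplying by $v_i(1-z_i)$, summing over $i$, and using (2) gives

$$\mathbf b^{\mathrm T}(\mathbf v-\mathbf v')=\sum_{ij}v_iv_j\Big[A^+_{ij}(z_i^2-z_i)+A^-_{ij}\Big(\frac1{z_i}-1\Big)\Big].$$

Add this equation, its copy with $i$ and $j$ exchanged, and

$$\mathbf v^{\mathrm T}\mathbf A\mathbf v-\mathbf v'^{\mathrm T}\mathbf A\mathbf v'=\sum_{ij}v_iv_j(A^+_{ij}-A^-_{ij})(1-z_iz_j).$$

The result is the identity

$$\begin{aligned}2\big[F(\mathbf v)-F(\mathbf v')\big]={}&\sum_{ij}A^+_{ij}v_iv_j\,\frac{(z_i-1)^2+(z_j-1)^2+(z_i-z_j)^2}{2}\\&+\sum_{ij}A^-_{ij}v_iv_j\Big(\frac1{z_i}+\frac1{z_j}+z_iz_j-3\Big).\end{aligned} \tag{5}$$

Every term is nonnegative, since three positive numbers with product $1$ have sum at least $3$. As $\mathbf A^+$ has no zero row, the decrease is strict unless every $z_i=1$. Keeping only the diagonal of the first sum, we obtain

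$$2\big[F(\mathbf v)-F(\mathbf v')\big]\ge\sum_iA^+_{ii}(v_i'-v_i)^2. \tag{6}$$

### A.2 Convergence to Global Minimum

Denote the iterates by $\mathbf v^t$, their gradients by $\mathbf g^t=\mathbf A\mathbf v^t+\mathbf b$, and the steps by $\mathbf d^t=\mathbf v^{t+1}-\mathbf v^t$. Norms are Euclidean, and $\lambda>0$ is an upper bound for the eigenvalues of $\mathbf A$. By (6), $F(\mathbf v^t)$ decreases to a limit $\ell\ge F^*$. We will find a vector $\bar{\mathbf g}\ge0$ such that

$$F(\mathbf x)\ge\ell+\bar{\mathbf g}^{\mathrm T}\mathbf x\qquad\text{for all }\mathbf x\in\mathbb R^N. \tag{7}$$

Restricting to $\mathbf x\ge0$ then gives $F^*\ge\ell$, which proves the theorem.

**Step 1: along a subsequence, $v_i^tg_i^t\to0$ for all $i$.** By (4),

$$g_i=a_i+b_i-c_i=h_i(1-z_i),\qquad\text{where}\quad h_i=a_i+b_i+a_iz_i.$$

Formula (3) gives $a_i\le h_i\le a_i+|b_i|+\sqrt{a_ic_i}$. Hence, for a constant $C$ independent of $t$,

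$$v_i^tg_i^t=-h_i^td_i^t,\qquad 0<h_i^t\le C(1+\|\mathbf v^t\|). \tag{8}$$

Next, $\sum_t(d_i^t)^2<\infty$ for each $i$. If $A^+_{ii}>0$, this follows by summing (6). Otherwise $A_{ii}\le0$, so semidefiniteness forces row $i$ of $\mathbf A$ to vanish. Then $g_i^t=b_i$, which is nonnegative because $F$ is bounded below on the orthant. By (8), $v_i^t$ is nonincreasing, so even $\sum_t|d_i^t|$ is finite.

The Cauchy–Schwarz inequality now gives $\|\mathbf v^t\|\le\|\mathbf v^0\|+\sum_{s<t}\|\mathbf d^s\|=O(\sqrt t)$. Since $\sum_t\|\mathbf d^t\|^2$ converges and $\sum_t1/t$ diverges, $\sqrt t\,\|\mathbf d^t\|\to0$ along a subsequence. By (8), $v_i^tg_i^t\to0$ along this subsequence for all $i$.

**Step 2: some vector $\bar{\mathbf g}$ satisfies (7).** The gradients are bounded along the subsequence, because

$$\|\mathbf A\mathbf v^t\|^2\le\lambda\,(\mathbf v^t)^{\mathrm T}\mathbf A\mathbf v^t=2\lambda\big[(\mathbf g^t)^{\mathrm T}\mathbf v^t-F(\mathbf v^t)\big].$$

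Pass to a further subsequence along which $\mathbf g^t\to\bar{\mathbf g}$. Taking the limit in the tangent plane inequality $F(\mathbf x)\ge F(\mathbf v^t)+(\mathbf g^t)^{\mathrm T}(\mathbf x-\mathbf v^t)$ gives (7).

**Step 3: $\bar{\mathbf g}\ge0$.** Suppose that $I=\{i:\bar g_i<0\}$ is nonempty, and put

$$m_t=\sum_{i\in I}|\bar g_i|\,v_i^t>0,\qquad \delta=\frac1{4\lambda}\min_{i\in I}\bar g_i^{\,2}>0. \tag{9}$$

For $i\in I$, we have $v_i^tg_i^t\to0$ and $g_i^t\to\bar g_i\ne0$ along the subsequence, so $v_i^t\to0$ along it. Thus

$$\liminf_{t\to\infty}m_t=0. \tag{10}$$

Now let $t$ be any index, and put $\mathbf u=\mathbf g^t-\bar{\mathbf g}$. Apply (7) at $\mathbf x=\mathbf v^t-\mathbf u/\lambda$ and expand the quadratic:

$$\ell\le F(\mathbf x)-\bar{\mathbf g}^{\mathrm T}\mathbf x=F(\mathbf v^t)-\bar{\mathbf g}^{\mathrm T}\mathbf v^t-\frac{\|\mathbf u\|^2}{\lambda}+\frac{\mathbf u^{\mathrm T}\mathbf A\mathbf u}{2\lambda^2}.$$

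Since $-\bar{\mathbf g}^{\mathrm T}\mathbf v^t\le m_t$ and $\mathbf u^{\mathrm T}\mathbf A\mathbf u\le\lambda\|\mathbf u\|^2$, it follows that

$$\|\mathbf g^t-\bar{\mathbf g}\|^2\le2\lambda\big[F(\mathbf v^t)-\ell+m_t\big]. \tag{11}$$

Because $F(\mathbf v^t)\to\ell$ and $\mathbf d^t\to0$, there is a $T$ such that $F(\mathbf v^t)-\ell<\delta$ and $|m_{t+1}-m_t|<\delta/2$ for all $t\ge T$. For each such $t$ there are two cases.

- If $m_t\ge\delta$, then $m_{t+1}>\delta/2$.
- If $m_t<\delta$, then (9) and (11) give $\|\mathbf g^t-\bar{\mathbf g}\|<\min_{i\in I}|\bar g_i|$. So $g_i^t<0$ for every $i\in I$, and (8) gives $m_{t+1}>m_t$.

By induction, $m_t\ge\min(m_T,\delta/2)>0$ for all $t\ge T$, contradicting (10). Hence $\bar{\mathbf g}\ge0$, and $\ell=F^*$. ∎

## B Proof of Theorem 2

Appendix A uses $c_i>0$ only to ensure that $z_i>0$, and this also holds when $b_i<0$. Let $Z$ be the set of indices $i$ for which row $i$ of $\mathbf A^-$ vanishes and $b_i\ge0$. The first update sets the coordinates in $Z$ to zero and leaves the others positive. It does not increase $F$: add $\epsilon>0$ to every entry of $\mathbf A^\pm$, apply (6), and let $\epsilon\to0$, noting that (3) is continuous where $a_i>0$.

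For $i\in Z$, we have $\partial F/\partial v_i=a_i+b_i\ge0$ throughout the orthant, so fixing these coordinates at zero does not change $F^*$. If $Z$ contains every index, we are done. Otherwise the later updates are exactly those of the problem with the coordinates in $Z$ deleted.

By symmetry, the deleted columns of $\mathbf A^-$ are zero, so its nonzero rows remain nonzero. Each remaining row $i$ of $\mathbf A^+$ also remains nonzero. This is clear if $A^+_{ii}>0$. If $A^+_{ii}=0$, then row $i$ of $\mathbf A$ vanishes as in Step 1, so row $i$ of $\mathbf A^+$ equals that of $\mathbf A^-$ and loses only zeros. The reduced problem therefore has $a_i>0$ and $z_i>0$ at every positive vector, and Appendix A applies to it. ∎
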